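# ADAPTIVITY CANNOT CREATE EFFICIENCY: BLACK-BOX VaR ESTIMATION FOR CONVEX AND MONOTONE LOSSES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the input distributions under which Value at Risk at tail level $\beta$ can be estimated from $\beta^{-o(1)}$ black-box evaluations of the loss. The dimension $d$ is fixed, the distribution is known but arbitrary, and only loss evaluations are counted. Guarantees are uniform over a class of losses: the convex ones, the monotone ones, or all those whose exceedance sets are unions of members of a given semialgebraic family. Up to logarithmic factors, the cost of one importance sampler that ignores the loss is at most a fixed power of the best adaptive cost over levels down to $\beta$. Hence an efficient algorithm exists exactly when this sampler is efficient. For convex and for monotone losses the power is at most $\lfloor d/2\rfloor+1$, which is optimal for $2\le d\le5$. For monotone losses the optimal power has order $\log d$.

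## 1 INTRODUCTION

Value at Risk (VaR) and Conditional Value at Risk (CVaR) at level $\beta$ depend on a $\beta$ fraction of the outcomes, so plain simulation evaluates the loss on the order of $1/\beta$ times. This is the dominant expense when each evaluation solves an optimization problem or runs a large simulator. A method is called efficient if $\beta^{-o(1)}$ evaluations suffice as $\beta\to0$.

Most methods for black-box losses are adaptive: they use earlier evaluations to decide where to look next. Examples are the cross-entropy method (Rubinstein and Kroese 2004), subset simulation (Au and Beck 2001), adaptive importance sampling (IS) for quantiles (Egloff and Leippold 2010), and procedures that learn a monotone failure set (Bousquet 2012; Arief et al. 2021). Deo and Murthy (2021a, 2021b) took a different route. Their self-structuring change of measure needs no evaluations of the loss, yet it is efficient for asymptotically homogeneous losses when the input distribution obeys a large deviations assumption.

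Their result raises two questions. Which distributions permit black-box efficiency at all? And when a sampler that ignores the loss is inefficient, can an adaptive method succeed?

This paper answers both, in fixed dimension and in the worst case over the loss classes of Assumption 1 below. Let the depth $D(\boldsymbol x)$ be the infimum of the probabilities of the exceedance sets that contain $\boldsymbol x$. We prove that some algorithm is efficient if and only if
$$P\big(D(\boldsymbol X)<\beta\big)\le\beta^{1-o(1)},$$
and that in this case a fixed change of measure is already efficient. The reason is a polynomial relation between the two costs which holds for every distribution (Theorem 2). Adaptivity can nevertheless give a polynomial saving. We find the largest possible saving for convex and for monotone losses when $d\le5$. For monotone losses we find its exponent within a factor of four in every dimension (Theorems 3 and 4).

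The sampler itself follows known principles. It is an instance of the sensitivity sampling of Langberg and Schulman (2010), and it is related to the risk regions of Fairbrother et al. (2022). For convex losses, $D$ is Tukey depth and $\{D<\beta\}$ is the wet part studied by Bárány and Larman (1988) and Bárány et al. (2020). Our contribution is the converse against all adaptive algorithms, together with the examples that show its sharpness.

Earlier negative results have a different scope. Arief et al. (2021) treat black boxes without structure, and Bernard et al. (2021) treat Lipschitz losses under absolute error. General bounds on the power of adaption (Novak 1996; Krieg et al. 2025) mainly concern linear problems under absolute error. Our proofs borrow from geometric range searching, particularly the random sampling arguments of Clarkson and Shor (1989) and Matoušek (1992) and the partition of Bentley (1975).

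**Notation:** Vectors are compared coordinatewise, and ${\uparrow}\boldsymbol a=\{\boldsymbol x:\boldsymbol x\ge\boldsymbol a\}$. An up-set is a union of such orthants, and monotone means nondecreasing. A family $\{H_\theta\}$ is semialgebraic if $\{(\boldsymbol x,\theta):\boldsymbol x\in H_\theta\}$ is a finite Boolean combination of polynomial inequalities. Constants $C,C_1,C_2$ may depend on $d$, the loss class and the accuracy $\varepsilon$, but never on the distribution or on $\beta$. The value of $C$ may change from line to line.

## 2 PROBLEM DESCRIPTION

Let $\boldsymbol X$ have an arbitrary law $\mu$ on $\mathbb R^d$, where $d\ge2$. For a loss $L$, write
$$v_\beta=\inf\{u:P(L(\boldsymbol X)>u)\le\beta\},\qquad C_\beta=v_\beta+\beta^{-1}E\big(L(\boldsymbol X)-v_\beta\big)^+.$$
All that is known about $L$ is that it lies in a class $\mathcal L$. The class is described by a family $\mathcal H=\{H_\theta\}$ of subsets of $\mathbb R^d$, which we call *modes*.

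**Assumption 1** One of the following holds.

(i) $\mathcal L$ consists of all convex functions $\mathbb R^d\to\mathbb R$, and $\mathcal H$ of the open half-spaces.

(ii) $\mathcal H$ is a semialgebraic family, and $\mathcal L$ consists of all Borel functions for which each set $\{L>u\}$ is either $\mathbb R^d$ or a union of modes.

Taking the orthants ${\uparrow}\boldsymbol a$ in (ii) gives the monotone losses. There is no bound on the number of modes in an exceedance set. Case (i) contains the values of linear and integer maximization problems over bounded feasible sets with random objective coefficients. The monotone class contains project completion times and shortest path lengths.

Call $k$ a *covering exponent* of $\mathcal H$ if there is a semialgebraic family $\mathcal B$, whose members are unions of modes, with the following property:
$$\text{for any $N$ points, the union of all modes that avoid them is a union of at most } CN^k\text{ members of }\mathcal B.\tag{1}$$

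- For half-spaces, $k=\lfloor d/2\rfloor$ works, since the convex hull of $N$ points is an intersection of $O(N^{\lfloor d/2\rfloor})$ closed half-spaces (McMullen 1970).
- For orthants, $k=\lfloor d/2\rfloor$ works, since $N$ points have $O(N^{\lfloor d/2\rfloor})$ maximal empty open orthants (Kaplan et al. 2008). Ties are removed by a small upward perturbation.
- Every semialgebraic family has a finite covering exponent. Cylindrical algebraic decomposition (Basu et al. 2006) divides the parameter space into polynomially many cells of bounded description complexity, on each of which the subset of the $N$ points lying in $H_\theta$ is constant. Let $\mathcal B$ consist of the unions of $H_\theta$ over sets of that complexity.

**The cost of black-box estimation.** Fix $\varepsilon\in(0,1/2]$ and consider levels $\beta\le1/4$. An algorithm knows $\mu$, may randomize, and may evaluate $L$ anywhere in $\mathbb R^d$, choosing each point in the light of earlier values. It is *nonadaptive* if the points do not depend on $L$. Its output must satisfy
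$$P\big(v_{(1+\varepsilon)\beta}\le\hat v\le v_{(1-\varepsilon)\beta}\big)\ge 2/3\qquad\text{for every }L\in\mathcal L.\tag{2}$$
Accuracy is thus measured on the probability scale. Let $Q(\beta)$ be the smallest number of evaluations with which (2) can be met, and put
$$Q^*(\beta)=\sup_{\beta\le b\le1/4}Q(b).$$
Since $\mathcal L$ contains the constants, $Q\ge1$. Computations that involve only $\mu$ are not charged, as they can be done once for all losses.

## 3 THE IS ALGORITHM

Define
$$D(\boldsymbol x)=1\wedge\inf\{\mu(H):\boldsymbol x\in H\in\mathcal H\},\qquad w(b)=\mu(D<b),\qquad S(\beta)=E\Big[\frac1{D(\boldsymbol X)\vee\beta}\Big].$$
The sets $\{D<b\}$ are projections of Borel sets, so $D$ is universally measurable. Every $L\in\mathcal L$ satisfies
$$L(\boldsymbol x)>u\ \Longrightarrow\ D(\boldsymbol x)\le P(L(\boldsymbol X)>u).\tag{3}$$
Only points of small depth can therefore belong to a rare exceedance set, and Algorithm 1 favours them.

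> **Algorithm 1: Inverse-depth importance sampling for VaR and CVaR**
>
> **Input:** Level $\beta$ and sample size $n$.
>
> **1. Sample.** Let $\omega(\boldsymbol x)=S(\beta)\,(D(\boldsymbol x)\vee\beta)$. Draw $\boldsymbol Z_1,\dots,\boldsymbol Z_n$ independently from the probability measure $\mu(d\boldsymbol x)/\omega(\boldsymbol x)$.
>
> **2. Weight.** Evaluate the losses and set $\hat p(u)=n^{-1}\sum_i\omega(\boldsymbol Z_i)\,\mathbf 1\{L(\boldsymbol Z_i)>u\}$.
>
> **3. Return** $\hat v=\inf\{u:\hat p(u)\le\beta\}$ and $\hat C=\hat v+(n\beta)^{-1}\sum_i\omega(\boldsymbol Z_i)(L(\boldsymbol Z_i)-\hat v)^+$.

The quantities $S$ and $w$ are related by
$$\frac{w(\beta)}\beta\le S(\beta)\le C\log(1/\beta)\Big(1+\sup_{\beta\le b\le1}\frac{w(b)}b\Big).\tag{4}$$
The first inequality is immediate. For the second, $1/(D\vee\beta)\le2+\sum_b(2/b)\mathbf 1\{D<b\}$, where $b$ runs over those of $2\beta,4\beta,\dots$ that are at most $1$.

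## 4 EFFICIENCY GUARANTEES AND THE LIMITS OF ADAPTIVITY

**Theorem 1** Under Assumption 1, Algorithm 1 meets (2) whenever $n\ge12\varepsilon^{-2}S(\beta)$. Moreover, if $L\in\mathcal L$ and $\phi\in L^2(\mu)$ vanishes outside $\{L>v_\beta\}$, then
$$\operatorname{Var}[\omega(\boldsymbol Z_1)\phi(\boldsymbol Z_1)]\le\frac{\beta S(\beta)}{1-\beta}\operatorname{Var}[\phi(\boldsymbol X)].$$

The choices $\phi=\mathbf 1\{L>v_\beta\}$ and $\phi=(L-v_\beta)^+$ give the variances that enter the central limit theorems for VaR and CVaR (Sun and Hong 2010). When $S(\beta)=\beta^{-o(1)}$, both are reduced by the factor $\beta^{1-o(1)}$ obtained by Deo and Murthy (2021a). Our main result is the converse.

**Theorem 2** Suppose Assumption 1 holds and $k$ is a covering exponent. For every $\mu$ and every $\beta\le1/4$,
$$C^{-1}Q^*(\beta)\ \le\ S(\beta)\ \le\ C\,Q^*(\beta)^{k+1}\log^{k+3}(1/\beta).$$

**Corollary 1** Under Assumption 1, the following are equivalent for every distribution $\mu$, as $\beta\to0$.

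(a) Some algorithm, adaptive or not, meets (2) with $\beta^{-o(1)}$ evaluations.

(b) Algorithm 1 meets (2) with $\beta^{-o(1)}$ evaluations.

(c) $S(\beta)=\beta^{-o(1)}$.

(d) $P(D(\boldsymbol X)<\beta)\le\beta^{1-o(1)}$.

**Why adaptivity is limited.** An adaptive search profits from points that lie in many rare modes, because a small loss at such a point excludes all of them. But a few rare modes cover all these points. Placing those modes in the exceedance set adds little probability and makes the informative points useless. The remaining evaluations leave most of $\{D<b\}$ unexplored, and (1) then supplies one large set that the algorithm is unlikely to visit.

For monotone losses the power is much smaller in high dimension. The obstruction also persists when the loss is held fixed as $\beta\to0$, which is the regime of Deo and Murthy (2021a). Put
$$J=1+\lfloor\log_2d\rfloor.$$

**Theorem 3** Let $\mathcal L$ be the monotone class.

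(a) For every $\mu$ and every $\beta\le1/4$, we have $S(\beta)\le C\,Q^*(\beta)^{4J}\log(1/\beta)$.

(b) If $\mu$ violates the conditions of Corollary 1, there is $\eta>0$ with the following property. For every algorithm that uses at most $\beta^{-\eta}$ evaluations at level $\beta$, there is a single bounded monotone loss for which
$$\limsup_{\beta\to0}P\big(\hat v\notin[v_{(1+\varepsilon)\beta},v_{(1-\varepsilon)\beta}]\big)\ge1/2.$$

The next result shows that a power greater than one is unavoidable.

**Theorem 4** Let $\mathcal L$ be the convex class or the monotone class. For every large $N$ there are a finitely supported $\mu$ on $\mathbb R^d$ and a level $\beta_N\asymp N^{-J}$ such that:

(a) $S(\beta_N)\asymp N^J$, and every nonadaptive algorithm needs at least $N^J/C$ evaluations at level $\beta_N$;

(b) $Q(\beta)\le CN\log^{4J+9}N$ for all $\beta\le1/4$.

Let $\gamma(d)$ be the infimum of the powers $\gamma$ for which a bound $S(\beta)\le CQ^*(\beta)^\gamma\log^C(1/\beta)$ holds for all $\mu$ and $\beta$. Theorems 2–4 give the following values.

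| Loss class | $d=2,3$ | $d=4,5$ | $d\ge6$ |
|---|---|---|---|
| Convex | $\gamma=2$ | $\gamma=3$ | $J\le\gamma\le\lfloor d/2\rfloor+1$ |
| Monotone | $\gamma=2$ | $\gamma=3$ | $J\le\gamma\le\min\{4J,\lfloor d/2\rfloor+1\}$ |

We do not know the order of $\gamma(d)$ for convex losses. The lower bounds concern VaR, and hence the joint estimation of VaR and CVaR. We claim none for CVaR alone.

## 5 EXAMPLES

### 5.1 Distributions with a large deviations density

Assumption 2 of Deo and Murthy (2021a) transforms the marginals to standard exponentials, which leaves $S$ unchanged for the monotone class. It implies that the transformed density $f$ satisfies $-n^{-1}\log f(n\boldsymbol y_n)\to I(\boldsymbol y)<\infty$ whenever $\boldsymbol y_n\to\boldsymbol y\ne\boldsymbol 0$ in $\mathbb R^d_+$. By compactness of the set of directions, $\log f$ varies by $o(\|\boldsymbol y\|)$ over $\boldsymbol y+[0,1]^d$. Hence
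$$D(\boldsymbol y)\ge f(\boldsymbol y)e^{-o(\|\boldsymbol y\|)}\qquad\text{as }\|\boldsymbol y\|\to\infty,$$
and $D$ is bounded below on bounded sets. The region $\|\boldsymbol y\|_\infty\le\log(1/\beta)$ therefore contributes $\beta^{-o(1)}$ to $S(\beta)$. Its complement has probability at most $d\beta$ and contributes at most $d$. These distributions thus permit efficient estimation uniformly over monotone losses, with no homogeneity requirement.

### 5.2 Gaussian and uniform inputs

For a standard Gaussian vector and convex losses, $D(\boldsymbol x)$ is the normal tail probability at $\|\boldsymbol x\|_2$, so $S(\beta)\asymp\log^{(d+1)/2}(1/\beta)$.

For the uniform law on the unit ball and convex losses, $D(\boldsymbol x)\asymp(1-\|\boldsymbol x\|_2)^{(d+1)/2}$, so $S(\beta)\asymp\beta^{-(d-1)/(d+1)}$. For the uniform law on $\{\boldsymbol x\ge\boldsymbol 0:\sum x_i\le1\}$ and monotone losses, $D(\boldsymbol x)=(1-\sum x_i)^d$, so $S(\beta)\asymp\beta^{-(d-1)/d}$. No algorithm is efficient in either of these two cases.

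### 5.3 Feature maps and other orders

Suppose $L=\psi\circ\Phi$, where $\Phi$ is a known Borel map into a finite-dimensional space and $\psi$ is a convex black box. Since Corollary 1 assumes nothing about the distribution, it applies to the law of $\Phi(\boldsymbol X)$, however singular. Assumption 1(ii) also covers losses that increase along a semialgebraic convex cone, such as functions of a random covariance matrix that increase in the positive semidefinite order.

## 6 PROOFS

### 6.1 Proof of Theorem 1

Write $p(u)=P(L(\boldsymbol X)>u)$. The estimator $\hat p(u)$ is unbiased, and (3) gives
$$\operatorname{Var}\hat p(u)\le S(\beta)\,(p(u)\vee\beta)\,p(u)/n.$$
At $u=v_{(1-\varepsilon)\beta}$ we have $p(u)\le(1-\varepsilon)\beta$. By Chebyshev's inequality, $P(\hat v>u)\le S(\beta)/(n\varepsilon^2)$.

For $u<v_{(1+\varepsilon)\beta}$ we have $p(u)>(1+\varepsilon)\beta$, so $P(\hat p(u)\le\beta)\le(1+\varepsilon)^2S(\beta)/(n\varepsilon^2)$. These events increase with $u$, and the same bound follows for $P(\hat v<v_{(1+\varepsilon)\beta})$. The two bounds sum to at most $4S(\beta)/(n\varepsilon^2)\le1/3$.

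Finally, $\omega=\beta S(\beta)$ on $\{L>v_\beta\}$ by (3). Thus the second moment of $\omega(\boldsymbol Z_1)\phi(\boldsymbol Z_1)$ is $\beta S(\beta)E\phi(\boldsymbol X)^2$. The Cauchy–Schwarz inequality gives $\operatorname{Var}\phi(\boldsymbol X)\ge(1-\beta)E\phi(\boldsymbol X)^2$. ∎

### 6.2 Proofs of Theorem 2 and Corollary 1

A *failure set* is a set $A=\{L_A>0\}$ with $L_A\in\mathcal L$ and $L_A\ge0$. Under Assumption 1(ii), every Borel union of modes is a failure set, through its indicator. Under Assumption 1(i), we take $\mathcal B$ to be the open half-spaces and $k=\lfloor d/2\rfloor$, which is the smallest value for which we need the argument. Any other admissible $\mathcal B$ also consists of failure sets, since the complement of a nonempty closed convex set is a failure set through the distance function. In both cases $\mathcal L$ is closed under finite maxima and positive multiples.

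**Lemma 1** Let $G$ be a failure set with $\mu(G)\le\beta/2$, and consider an algorithm that meets (2) at level $\beta$ with a bounded number of evaluations. Let $\lambda(E)$ be its expected number of evaluations in $E\setminus G$ when the loss is $L_G$. Then $\lambda(B)\ge1/3$ for every failure set $B$ with $\mu(B)>2\beta$.

*Proof.* For $a>0$, let $L^a=\max(L_G,aL_B)$. Every correct output for $L_G$ is at most $v_{\beta/2}(L_G)=0$. Every correct output for $L^a$ is at least $v_{2\beta}(L^a)>0$. Runs on the two losses with the same random seed must therefore differ with probability at least $1/3$.

They can differ only if the run on $L_G$ evaluates a point of $\{aL_B>L_G\}$. So the expected number of its evaluations in this set is at least $1/3$. As $a\downarrow0$, the set decreases to $B\setminus G$. ∎

We use the following form of the net theorem (Haussler and Welzl 1987; Blumer et al. 1989), which applies because semialgebraic families have finite Vapnik–Chervonenkis dimension.

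> For each semialgebraic family there is $C$ such that, for every probability measure $\pi$ and every $N\ge2$, some $N$ points meet all members of the family of $\pi$-measure at least $C\log N/N$. The points can be taken in any prescribed set of full $\pi$-measure.

**Lemma 2** There is $C_1$ with the following property. If $b\in(0,1]$, $N\ge2$ is an integer and $w(b)/b\ge C_1N^{k+1}\log N$, then $Q(\beta)\ge N/(C\log N)$ for some $\beta\in[b,1/4]$.

*Proof.* For each $\boldsymbol x$ with $D(\boldsymbol x)<b$, select $\theta(\boldsymbol x)$ such that $\boldsymbol x\in H_{\theta(\boldsymbol x)}$ and $\mu(H_{\theta(\boldsymbol x)})<b$. The Jankov–von Neumann theorem gives a universally measurable selection. Let $\nu$ be the law of $\theta(\boldsymbol X)$ given $D(\boldsymbol X)<b$.

Apply the net theorem to $\nu$ and the sets $\{\theta:\boldsymbol x\in H_\theta\}$, indexed by $\boldsymbol x$. It gives $m$ modes, where $1\le m\le CN\log N$, each of probability less than $b$, whose union $G$ satisfies
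$$\nu\{\theta:\boldsymbol x\in H_\theta\}<\frac1{2N}\qquad\text{for every }\boldsymbol x\notin G.\tag{5}$$
Put $\beta=2mb$, so that $\mu(G)\le\beta/2$. Since $w(b)\le1$, we have $\beta\le1/4$ when $C_1$ is large.

Take an algorithm that meets (2) with $Q(\beta)$ evaluations, and let $\lambda$ be as in Lemma 1. Its total mass is at most $Q(\beta)$. Apply the net theorem to the normalization of $\lambda$ and the family $\mathcal B$. It gives $N$ points outside $G$ such that every $B\in\mathcal B$ avoiding them has
$$\lambda(B)\le CQ(\beta)\log N/N.\tag{6}$$
If $\lambda=0$, any points outside $G$ will do.

By (5), the modes that contain one of these points have $\nu$-measure at most $1/2$. Since $\boldsymbol x\in H_{\theta(\boldsymbol x)}$, the union of the modes that avoid all of them has probability at least $w(b)/2$. By (1), some $B\in\mathcal B$ avoids the points and has
$$\mu(B)\ge\frac{w(b)}{CN^k}\ge\frac{C_1}{C}\,bN\log N>2\beta,$$
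again for large $C_1$. Lemma 1 and (6) complete the proof. ∎

*Proof of Theorem 2.* Since $S$ is nonincreasing and $1\le S(\beta)\le1/\beta$, Theorem 1 gives
$$q:=Q^*(\beta)\le CS(\beta)\le C/\beta.$$
Choose $N\le Cq\log(2q)$ large enough that the lower bound in Lemma 2 exceeds $q$. The hypothesis of that lemma must then fail for every $b\in[\beta,1]$. Therefore
$$w(b)/b\le C_1N^{k+1}\log N\le Cq^{k+1}\log^{k+2}(1/\beta).$$
Now apply (4). ∎

*Proof of Corollary 1.* The function $Q$ is bounded on levels bounded away from zero. So (a) gives $Q^*(\beta)=\beta^{-o(1)}$, and Theorem 2 gives (c). By Theorem 1, (c) implies (b), which implies (a). The equivalence of (c) and (d) follows from (4). ∎

### 6.3 Proof of Theorem 3

Here $D(\boldsymbol a)=\mu({\uparrow}\boldsymbol a)$, and every Borel up-set is a failure set.

**Lemma 3** Let $C_2=16\cdot128^d$, $b\in(0,1]$ and $q\ge1$. Suppose that $w(b)/b>(C_2q^4)^J$. Then there are $\beta\in[b,1/4]$, a failure set $G$ with $\mu(G)\le\beta/4$, and finitely many failure sets $B_c$ with $\mu(B_c)>2\beta$, such that each point outside $G$ lies in at most a fraction $1/q$ of the $B_c$.

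*Proof.* Call $\boldsymbol a$ *light* if $D(\boldsymbol a)<b$. Raising coordinates preserves lightness. For an axis-parallel affine subspace $F$, let $U(F)$ be the union of ${\uparrow}\boldsymbol a$ over the light points $\boldsymbol a\in F$. Equivalently, $\boldsymbol x\in U(F)$ when the orthogonal projection of $\boldsymbol x$ on $F$ is light and lies below $\boldsymbol x$. In particular $U(F)$ is Borel.

Let $w_j$ be the larger of $b$ and $\sup_{\dim F=j}\mu(U(F))$. Then $w_0=b$ and $w_d\ge w(b)$. The map $j\mapsto\lfloor j/2\rfloor$ takes $d$ to $0$ in $J$ steps. Hence some $F$ of dimension $j\ge1$ satisfies
$$m:=\mu(U(F))>C_2q^4\,w_{\lfloor j/2\rfloor}.\tag{7}$$
Set $M=\lceil(2^jq)^{2/j}\rceil$, so that $M^j\le8^jq^2$. Put $\beta=m/(4M^j)$. By (7), $\beta\in[b,1/4]$.

Split the restriction of $\mu$ to $U(F)$ into $M$ parts of equal mass at quantiles of the first free coordinate of $F$, sharing tied mass if necessary. Split each part in the same way along the second free coordinate, and continue through all $j$ of them. Each of the $M^j$ final parts $c$ has an interval $[l_i(c),u_i(c)]$ in each free coordinate $i$, whose endpoints may be infinite.

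Let $B_c$ be the union of ${\uparrow}\boldsymbol a$ over light $\boldsymbol a\in F$ whose free coordinates lie in these intervals. It is Borel, because only the largest such candidate below a given point need be tested for lightness. It carries part $c$, so $\mu(B_c)\ge4\beta$.

For each $c$, form subspaces $F'\subset F$ by fixing $\lceil j/2\rceil$ free coordinates at their upper endpoints $u_i(c)$, in every way for which those endpoints are finite. Let $G$ be the union of all the sets $U(F')$. By (7),
$$\mu(G)\le2^jM^jw_{\lfloor j/2\rfloor}\le\beta/4.$$

Let $\boldsymbol x\in B_c$, and let $\boldsymbol a\le\boldsymbol x$ be a light point witnessing this. Suppose $x_i\ge u_i(c)$ in $\lceil j/2\rceil$ free coordinates. Raising those coordinates of $\boldsymbol a$ to $u_i(c)$ gives a light point of some $F'$ that is still below $\boldsymbol x$, so $\boldsymbol x\in G$. Consequently $\boldsymbol x\in B_c\setminus G$ forces
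$$l_i(c)\le x_i<u_i(c)$$
in more than $j/2$ free coordinates. At each split, at most one of the $M$ parts has this property. The fraction of such $c$ is therefore at most $2^jM^{-j/2}\le1/q$. ∎

*Proof of (a).* Take $q=4Q^*(\beta)$. If Lemma 3 applied for some $b\in[\beta,1]$, then for an optimal algorithm at the level it provides, the average of $\lambda(B_c)$ would be at most $1/4$. This contradicts Lemma 1. Thus $w(b)/b\le(C_2q^4)^J$ on $[\beta,1]$, and (4) gives the result.

*Proof of (b).* Condition (d) fails, so there are $\eta>0$ and $b_i\to0$ for which Lemma 3 applies with $q_i=b_i^{-2\eta}$. Denote its outputs by $\beta_i$, $G_i$ and $B_{i,c}$.

The average of $\mu(B_{i,c}\setminus G_i)$ over $c$ is at most $1/q_i$, so $\beta_i\le1/q_i\to0$. Retain the indices $c$ for which this probability is at most $2/q_i$. They are at least half of all indices. Pass to a subsequence with $\sum_{l>i}3/q_l\le\beta_i/4$.

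Independently for each $i$, let $A_i=G_i$ with probability $1/2$. Otherwise let $A_i=G_i\cup B_{i,c}$ for a uniformly chosen retained $c$. Then $\mu(A_i)\le3/q_i$. Define the monotone loss
$$L=\sup_{i\ge1}(1-2^{-i})\mathbf 1_{A_i}.$$
In the first case $v_{\beta_i/2}\le1-2^{1-i}$, and in the second $v_{2\beta_i}\ge1-2^{-i}$. No output at level $\beta_i$ is correct in both.

Fix the other sets $A_l$ and the algorithm's seed. The run in the first case visits $B_{i,c}\setminus G_i$ with probability at most $2\beta_i^{-\eta}/q_i\le2b_i^\eta$ over the choice of $c$. Otherwise the runs in the two cases coincide. The error probability at level $\beta_i$, averaged over $L$, is therefore at least $1/2-b_i^\eta$. By the reverse Fatou lemma, some realization of $L$ has error probabilities with limit superior at least $1/2$. ∎

### 6.4 Proof of Theorem 4

Steps 1–4 treat monotone losses, and Step 5 transfers the result to convex losses.

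**Step 1: A layered set.** Represent an integer interval $[l,r]$ by $(-l,r)\in\mathbb Z^2$, so that inclusion becomes the coordinatewise order. Let $\Pi_2$ have two layers. Layer 1 consists of the $N$ consecutive blocks of length $N$ in $\{1,\dots,N^2\}$. Layer 2 consists of the $N^2$ singletons, each having its block as parent.

Suppose $\Pi_j$ has been built, with a last layer that is an antichain of $n_j\asymp N^j$ points. Form a bipartite graph on two copies of that layer, including each edge independently with probability $N/n_j$. For large $N$, with positive probability all degrees are at most $2N$, there are at least $Nn_j/2$ edges, and every set of $s$ vertices spans at most
$$6s^2N/n_j+2s\log_2(2n_j)$$
edges. The first two properties follow from Chernoff bounds. For the third, a binomial variable with mean at most $m$ exceeds $6m+x$ with probability at most $2^{-x}$, and there are at most $(2n_j)^s$ vertex sets of size $s$.

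Fix such a graph and an integer point $\top$ strictly above all of $\Pi_j$. Let $\Pi_{j+1}$ consist of:

- the points $(\boldsymbol x,\top)$ and $(\top,\boldsymbol x)$ for $\boldsymbol x\in\Pi_j$, which keep their layers;
- a new layer containing $(\boldsymbol x,\boldsymbol y)$ for each edge, with parents $(\boldsymbol x,\top)$ and $(\top,\boldsymbol y)$.

The new layer is an antichain, and the order on $\Pi_{j+1}$ is generated by the parent relation. The set $\Pi=\Pi_J$ lies in dimension $2^{J-1}\le d$. Pad it with constant coordinates and translate it into $\{1,2,\dots\}^d$. It has the following properties.

(P1) Layer $j$ has $\asymp N^j$ points, and each point has at most $2N$ children.

(P2) Each point has at most $h=2^J$ strict ancestors.

(P3) For $j\ge2$ and any $s$ points of layer $j$, at most $C(s\log N+s^2/N^{j-1})$ points of layer $j+1$ have both parents among them.

Give weight $5h$ to each point of layer $J$ and weight $1$ to the others. Let $T\asymp N^J$ be the total weight, let $\mu$ be the normalized weights, and put $\beta_N=2h/T$.

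**Step 2: The nonadaptive cost.** Every point of $\Pi$ has depth at most $6h/T$, so $S(\beta_N)\asymp T$. For $\boldsymbol z$ in layer $J$, apply Lemma 1 with $B={\uparrow}\boldsymbol z$ and $G=B\setminus\{\boldsymbol z\}$. The expected number of evaluations at $\boldsymbol z$ is at least $1/3$. For a nonadaptive algorithm this expectation does not depend on the loss, so summing over $\boldsymbol z$ proves (a).

**Step 3: One stage of the adaptive algorithm.** Order $\Pi$ by decreasing loss, breaking ties by a fixed enumeration in which ancestors come first. Every initial segment contains the ancestors of its points. If its last point and that point's loss are known, membership in the segment costs one evaluation. Let $R(z)$ be the total weight up to and including $z$, and put $K=\lceil\log^{J+2}N\rceil$.

*Claim.* Suppose $t>K^2$ and we are given an initial segment $A$ of weight in $[2t,4t]$. With an expected $O(K^4N)$ evaluations, we can collect a random subset of $A$ with the following property. If $\hat R(z)$ is $t/K^2$ times the collected weight up to and including $z$, then
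$$P\Big(\max_{z\in A}|\hat R(z)-R(z)|\le\varepsilon t/10\Big)\ge1-C/K.\tag{8}$$

To prove the claim, choose $i\ge2$ with $N^{i-2}<t\le N^{i-1}$. Put
$$p=K^2/t,\qquad\Delta=Kt/N^{i-2}.$$
Select each point in layers $1,\dots,i-1$ independently with probability $p$, and collect those that belong to $A$. By (P1), this costs $O(K^2N)$ evaluations on average. If $i>J$, no other points need to be collected.

Suppose $i\le J$, and count a point as its own descendant. Call a point of $A$ in layer $i-1$ *sparse* if it has at most $\Delta$ children in $A$. Call a point of $A$ in layer $i$ *good* if it has a sparse parent and at most $K$ descendants in $A$.

*Few points are missed.* At most $8t/\Delta=8N^{i-2}/K$ points of $A$ in layer $i-1$ are not sparse. If $i=2$, there are none. If $i\ge3$, then (P3) shows that at most $Ct\log N/K$ points of $A$ in layer $i$ lack a sparse parent. By (P2), at most $Ct/K$ have more than $K$ descendants in $A$.

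In a later layer, a point of $A$ descends from no good point only if the same holds for both its parents. For $j\ge i$ and $s\le4t$, the bound in (P3) is $Cs\log N$. The points of $A$ in layers $i,\dots,J$ that descend from no good point therefore have total weight at most
$$Ct\log^JN/K=o(t).\tag{9}$$

Assign each of the other points of $A$ in those layers to a pair $(u,v)$. Here $v$ is the first good point from which it descends and $u$ is the first sparse parent of $v$, both in the fixed enumeration. Goodness can be tested with $O(KN)$ evaluations, by examining the children of each parent and searching downward until more than $K$ descendants in $A$ are found. By (P2), the points assigned to a given pair can then be listed with $O(K^2N)$ evaluations.

*Sampling the pairs.* Let $p_1=\min(1,p\Delta)$ and $p_2=p/p_1\le1$. Select each $u$ in layer $i-1$ with probability $p_1$. If a selected $u$ belongs to $A$, select each of its children $v$ with probability $p_2$. If a selected $v$ belongs to $A$, collect the points assigned to $(u,v)$. All selections are independent.

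The expected number of selected $u$ is $O(p_1N^{i-1})=O(K^3N)$. The expected number of selected pairs is $O(ptN)=O(K^2N)$, and an expected $O(K^2)$ of them have $v\in A$. The expected cost is thus $O(K^4N)$.

*The error.* Each assigned point is collected with probability $p$, so (9) bounds the bias of $\hat R(z)$. For fixed $z$, let $f(u,v)$ be the weight assigned to $(u,v)$ that lies at or before $z$. Then
$$f(u,v)\le CK,\qquad\sum_vf(u,v)\le CK\Delta,\qquad\sum_{u,v}f(u,v)\le4t.$$
Since $1/p_1-1\le1/(p\Delta)$,
$$\operatorname{Var}\hat R(z)\le\Big(\frac1{p_1}-1\Big)\sum_u\Big(\sum_vf(u,v)\Big)^2+\frac1p\sum_{u,v}f(u,v)^2+\frac{Ct}p\le\frac{Ct^2}K.$$
The term $Ct/p$ accounts for layers $1,\dots,i-1$. Apply Chebyshev's inequality at $O(1/\varepsilon)$ points of $A$, including the last, whose $R$-values are spaced by at most $\varepsilon t/100$. Both $R$ and $\hat R$ are nondecreasing, so (8) follows.

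**Step 4: Descending to level $\beta$.** Start with $A=\Pi$ and $t=T/3$. For $y\in[t/2,3t/2]$, let $z_y$ be the first collected point with $\hat R(z_y)\ge y$. On the event in (8), it exists and satisfies
$$|R(z_y)-y|\le\varepsilon t/10+5h<\varepsilon t/2.$$
If $\beta T\in[t/2,t]$, return $L(z_{\beta T})$. Its cumulative weight lies strictly between $(1-\varepsilon)\beta T$ and $(1+\varepsilon)\beta T$, so it is a correct output.

Otherwise replace $A$ by the segment ending at $z_{3t/2}$, whose weight lies in $[t,2t]$, and halve $t$. If $t$ falls to $K^2$ or below, list all of $A$ by searching downward from layer 1. This takes $O(K^2N)$ evaluations and determines $v_\beta$ exactly, because $\beta T\le t$.

There are $O(\log N)$ stages, so all succeed with probability $1-o(1)$. The expected cost up to and including the first failed stage is $O(K^4N\log N)$. Stopping at a large constant multiple of this budget and using Markov's inequality proves (b). The algorithm evaluates the loss only on $\Pi$.

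**Step 5: Convex losses.** Map $\boldsymbol x\in\Pi$ to $\boldsymbol y(\boldsymbol x)=((2d)^{-x_1},\dots,(2d)^{-x_d})$. Let $\mu'$ give mass $1/(d+1)$ to each unit vector $\boldsymbol e_i$ and distribute the remaining $1/(d+1)$ as the image of $\mu$.

If $\boldsymbol x'\le\boldsymbol x$, their images satisfy $\boldsymbol y'\ge\boldsymbol y$. With $\alpha=(1-\|\boldsymbol y'\|_1)/(1-\|\boldsymbol y\|_1)\in[0,1]$,
$$\boldsymbol y'=\alpha\boldsymbol y+\sum_i(y_i'-\alpha y_i)\boldsymbol e_i$$
is a convex combination. So for every convex $L$, the function
$$\tilde L(\boldsymbol x)=\max\{L(\boldsymbol y(\boldsymbol x)),L(\boldsymbol e_1),\dots,L(\boldsymbol e_d)\}$$
is monotone on $\Pi$.

For $b<1/(d+1)$, the level-$b$ VaR of $L$ under $\mu'$ equals the level-$(d+1)b$ VaR of $\tilde L$ under $\mu$. Indeed, both are at least $\max_iL(\boldsymbol e_i)$, and at or above that threshold the two tail probabilities differ by the factor $d+1$. Steps 3 and 4 therefore give (b) for $\beta\le1/(4d+4)$. At larger levels Theorem 1 gives $Q(\beta)\le C$.

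For (a), let $\boldsymbol a\in\Pi$. The half-space
$$H_{\boldsymbol a}=\Big\{\boldsymbol y:\sum_i(2d)^{a_i}y_i<d+1\Big\}$$
contains no $\boldsymbol e_i$, and contains $\boldsymbol y(\boldsymbol x)$ exactly when $\boldsymbol x\ge\boldsymbol a$. Hence $S(\beta_N)\asymp T$ at the level $\beta_N=2h/((d+1)T)$.

For $\boldsymbol z$ in layer $J$, let $P_{\boldsymbol z}$ be the convex hull of the support of $\mu'$ with the images of the strict ancestors of $\boldsymbol z$ removed. Among the points generating this polytope, only $\boldsymbol y(\boldsymbol z)$ lies in $H_{\boldsymbol z}$. Apply Lemma 1 with $G=\mathbb R^d\setminus P_{\boldsymbol z}$ and with open half-spaces parallel to $H_{\boldsymbol z}$ whose intersections with $P_{\boldsymbol z}$ decrease to $\{\boldsymbol y(\boldsymbol z)\}$. The expected number of evaluations at $\boldsymbol y(\boldsymbol z)$ is at least $1/3$. Summing over $\boldsymbol z$ as in Step 2 completes the proof. ∎
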